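# Convergence of Best-Wins Parallel Simulated Annealing on landscapes without overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Best-Wins strategy, $p$ processors run Metropolis chains of length $L$ from a common point and then restart from the lowest end point. Meise showed that this algorithm may converge to non-global minima. We prove that it finds the global minima if the proposals are reversible, satisfy two regularity conditions, and can reach the energy levels that they would otherwise jump over. This covers every continuous function on a convex body with proposals uniform on a ball. For lazy reversible proposals it also covers finite problems with unit energy steps and, after one dummy variable is added, every finite problem. As $\beta\to\infty$, the stationary law obeys the large deviation bounds of the Gibbs measure at inverse temperature $p\beta$, uniformly in all $p$ and all $L$. Under sufficiently slow cooling in stages the algorithm converges, however $p$ and $L$ change between stages. For fixed $p$ and $L$ we determine the critical constant of stepwise logarithmic cooling.

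**Keywords: Simulated Annealing, Best-Wins strategy, Large deviations, Critical depth**

## 1 Introduction and Results

Let $(X,d)$ be a compact metric space and let $U:X\to\mathbb R$ be continuous, normalized so that $\min U=0$. Put $X_{\min}=\{U=0\}$. Let $m$ be a probability measure on $X$ with full support. Let $q:X\times X\to\{0\}\cup[q_0,q_1]$ be a symmetric Borel function, where $0<q_0\le q_1$ and $\int q(x,y)\,m(dy)\le1$. We call $x$ and $y$ adjacent, and write $x\sim y$, if $q(x,y)>0$. The Metropolis kernel at inverse temperature $\beta$ is

$$P(x,dy)=R(x,dy)+(1-R(x,X))\,\delta_x(dy),\qquad R(x,dy)=q(x,y)e^{-\beta(U(y)-U(x))^+}m(dy).$$

In one *round* of the Best-Wins algorithm, $p$ processors start at $X_n$ and independently make $L$ steps with kernel $P$. The end point of least energy becomes $X_{n+1}$, and ties are broken uniformly at random. We denote the kernel of $(X_n)_n$ by $Q$.

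Restarting all chains from a selected state is a standard way to parallelize annealing [DLS93], [LL96], [FGLV13]. Meise [M98] studied it on finite sets and proved convergence for several selection rules, including the choice of the worst state. For Best-Wins he obtained convergence of the homogeneous algorithm when $L=1$, and when $p$ and $L$ exceed thresholds that depend on the landscape. He also gave examples of convergence to non-global minima, even for arbitrarily large $L$. We identify the cause of this failure and show that large classes of problems are free of it.

Throughout we assume the following.

- $H_1$: The graph $(X,\sim)$ is connected, and there is $r>0$ such that $d(x,y)<r$ implies $x\sim y$.
- $H_2$: For every $\delta>0$ there are Borel sets $V(x)\subset B(x,\delta)$ with $\inf_x m(V(x))>0$, such that $x\sim y$ implies $v\sim w$ for all $v\in V(x)$, $w\in V(y)$.

For finite $X$ these conditions say that the reversible proposal kernel is irreducible and lazy, that is, $q(x,x)>0$. Let $M$ be the least number of open balls of radius $r/5$ that cover $X$.

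**Definition 1.1** *The landscape has overshoot at most $\omega\ge0$ if for every sufficiently small $\eta>0$ there is $\delta>0$ with the following property. Whenever*

$$z\sim y,\qquad u\in U(X),\qquad U(z)\le u+\eta<U(y),$$

*there is $z'\sim z$ such that $u\le U\le u+\omega+2\eta$ on $B(z',\delta)$. If this holds with $\omega=0$, the landscape has no overshoot.*

In words, a move that jumps over an energy level can be replaced by a move that ends at most $\omega$ above that level.

**Example 1.2**

a) *Continuous problems.* Let $X\subset\mathbb R^k$ be compact and convex with interior points, and let $U$ be any continuous function. Propose increments with an even density that lies between two positive constants on $\{|v|<r\}$ and vanishes elsewhere. Reject proposals outside $X$. Then $H_2$ holds with $V(x)=(1-t)x+tB$, where $B\subset X$ is a ball of diameter less than $r$ and $t>0$ is small. There is no overshoot: choose $z'$ on the segment $[z,y]$ with $U(z')=u+\eta$.

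b) *Unit steps.* Let $X$ be finite, $U$ integer valued, and $|U(x)-U(y)|\le1$ for $x\sim y$. Examples are cliques, independent sets and matchings, with one element added or removed per move. There is no overshoot, since for $\eta<1$ we have $U(z)=u$ and may take $z'=z$.

c) *Any finite problem with a dummy variable.* Let $(X_0,U_0,q)$ be finite and satisfy $H_1$, and let $\Delta>0$ bound the energy differences of adjacent points. Put $X=X_0\times[0,\Delta]$ and $U(x,t)=U_0(x)+t$. Propose the first coordinate by $q$ and the second uniformly. For $x\sim y$ the intervals $U_0(x)+[0,\Delta]$ and $U_0(y)+[0,\Delta]$ meet. So some $z'\sim z$ has $U(z')=u+\eta$, and there is no overshoot.

d) *Grids.* Restrict a continuous function on a box to a grid of mesh less than $r$, with $x\sim y$ if $|x-y|_\infty<r$. A monotone lattice path from $z$ to $y$ shows that the overshoot is at most the largest energy difference of nearest grid points. It tends to zero with the mesh, while $M$ stays bounded.

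The kernel $Q$ has a unique stationary law $\mu=\mu_{\beta,p,L}$. In general $Q$ is not reversible.

**Theorem 1.3** *Homogeneous algorithm.*
*Suppose that the overshoot is at most $\omega$. For every $\varepsilon>0$ there is $\beta_0$ such that for all $\beta\ge\beta_0$, all $p\ge1$ and all $L\ge1$,*

$$\int e^{p\beta U}d\mu\le e^{p\beta(M\omega+\varepsilon)}\qquad\text{and}\qquad \mu(B(y,\varepsilon))\ge e^{-p\beta(U(y)+M\omega+\varepsilon)}\quad\text{for all }y\in X.$$

*In particular, without overshoot $\mu(U\ge u)\le e^{-p\beta(u-\varepsilon)}$ for all $u$.*

Without overshoot, selection therefore divides the temperature by $p$ on the exponential scale, whatever the length of the rounds. The threshold $\beta_0$ depends only on $\varepsilon$ and the landscape. At a fixed $\beta\ge\beta_0$ we also get $\mu(U\ge2\varepsilon)\to0$ as $p\to\infty$.

An *$L$-path* is a sequence $\gamma=(z_0,\dots,z_L)$ with $z_j\sim z_{j+1}$. Repetitions are allowed. Its cost and its height are

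$$s(\gamma)=\sum_{j<L}(U(z_{j+1})-U(z_j))^+,\qquad h(\gamma)=U(z_0)+s(\gamma)+(p-1)\max\{U(z_0),U(z_L)\}.$$

Since $s(\gamma)-s(\gamma^{-1})=U(z_L)-U(z_0)$, compare [M98, Lemma 2.1], we have

$$h(\gamma)=h(\gamma^{-1})\ge p\max\{U(z_0),U(z_L)\}.\tag{1}$$

Let $E_{p,L}(x)$ be the infimum of $\max_i h(\gamma_i)$ over all finite nonempty sequences of $L$-paths that, joined end to end, lead from $x$ to $X_{\min}$. Define

$$H_{p,L}=\sup_x\big(E_{p,L}(x)-pU(x)\big).$$

Then $H=H_{1,1}$ is Hajek's critical depth [H88]. Lemma 3.3 shows that $H\le H_{p,L}\le pH$.

**Theorem 1.4** *Necessary condition.*
*Assume no overshoot. Fix $p$ and $L$, and use $\beta(n)=\lfloor c^{-1}\ln n\rfloor$ in round $n$. If $0<c<H_{p,L}$, there is $u>0$ such that, from every starting point, $\mathbf P(U(X_n)\ge u\text{ for all large }n)>0$.*

**Theorem 1.5** *Sufficient conditions.*
*Assume no overshoot. Let the starting point and $u>0$ be arbitrary.*

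*a) Fix $p$ and $L$, and use $\beta(n)=\lfloor c^{-1}\ln n\rfloor$ with $c>H_{p,L}$. Then*

$$\mathbf P(U(X_n)\ge u)\le n^{-pu/c+o(1)}.$$

*b) Let stage $k$ consist of $N_k$ rounds with parameters $\beta_k,p_k,L_k$. Suppose that $\beta_k\to\infty$ and $N_k\ge\exp(p_k\beta_k(H+\varepsilon))$ for some $\varepsilon>0$. The sequences $p_k$ and $L_k$ are arbitrary. Then, uniformly for $n$ in stage $k+1$,*

$$\mathbf P(U(X_n)\ge u)\le e^{-b_k(u-o(1))},\qquad b_k=\min\{p_k\beta_k,\ p_{k+1}\beta_{k+1}\}.$$

**Remark 1.6** The mechanism is as follows. To move from $x$ to a higher point $y$, one processor pays $s(\gamma)$, and the other $p-1$ must end at least as high as $y$. If they can stop at the level of $y$, each should pay $U(y)-U(x)$. The move then costs $p(U(y)-U(x))$ more than its reverse. This relation can fail for individual moves, because the other processors may fall into a well or meet a ridge on their way up. Proposition 2.7 shows that it survives for the cheapest crossing of each cut.

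**Remark 1.7** The closest earlier work is [M98]. A different pattern of periodic interaction is studied in [AG92], and independent parallel runs on continuous landscapes in [KM26]. For finite $X$ and fixed $p,L$, the chain is a generalized annealing algorithm in the sense of [T96]. That theory describes it through a virtual energy, which remains to be related to $U$. Our proof uses the reduction to finitely many neighborhoods of minima from [FW84], the balance of crossings of a cut as in [CK89], a recurrence argument from Turán's power sum method [Tu84], and Nummelin's splitting [N78]. We do not treat non-reversible proposals, the coordinatewise proposals used in [FGLV13], or the borderline case $c=H_{p,L}$.

## 2 Convergence of the homogeneous algorithm

Put $K=P^L$ and $\bar U=\max U$. The Metropolis chain is denoted by $(Y_t)_t$. It is reversible for the measure $\pi(dx)=e^{-\beta U(x)}m(dx)$, which we do not normalize. The definition of a round gives

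$$Q(x,W)\ge K(x,W)^p,\qquad Q(x,\{U>u\})=K(x,\{U>u\})^p,\tag{2}$$

$$Q(x,dy)\le p\,K(x,dy)\,K(x,\{U\ge U(y)\})^{p-1},\tag{3}$$

$$Q(x,W)\ge p^{-1}K(x,W)\,K(x,W')^{p-1}\quad\text{if }\sup_WU\le\inf_{W'}U.\tag{4}$$

For a probability $\nu$, let $\nu^*$ be the law of the best of $p$ independent samples from $\nu$. Then

$$K(x,\cdot)\ge\vartheta\nu\quad\Longrightarrow\quad Q(x,\cdot)\ge\vartheta^p\nu^*.\tag{5}$$

Cover $X$ by open balls $O_1,\dots,O_M$ of radius $r/5$. The open sets $W_i=O_i\setminus\bigcup_{j<i}\overline{O_j}$ are disjoint and have dense union. Let $I$ be the set of indices with $W_i\ne\emptyset$. The *cells* $C_i=\overline{W_i}\setminus\bigcup_{j<i}\overline{W_j}$, $i\in I$, partition $X$. They have diameter at most $2r/5$, and $W_i\subset C_i\subset\overline{W_i}$. Put $u_i=\inf_{C_i}U$.

Points of one cell are adjacent, so any two points of $X$ are joined by a path with fewer than $2M$ steps. For fixed $\beta,p,L$ and small $\delta$, the measure $K(x,\cdot)$ dominates a fixed positive multiple of $m|_{V(y)}$ if $x=y$, or if $x\in V(z)$ with $z\sim y$. By (5), for each $y$ the measure $Q^{2M}(x,\cdot)$ dominates a nonzero measure on $V(y)$ that does not depend on $x$. Hence $\mu$ exists and is unique, and every nonempty open set has positive probability after $2M$ rounds.

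### 2.1 Preparations

We work along an arbitrary sequence of triples $(\beta,p,L)$ with $\beta\to\infty$. We may pass to subsequences, because a uniform estimate that fails must fail along some sequence. Thus we assume that **either $L$ is constant or $L\to\infty$.**

Write $f\lesssim g$ if $f\le e^{o(\beta)}g$, and $f\lesssim_pg$ if $f\le e^{o(p\beta)}g$. The error terms are uniform in all points, sets and times under consideration. Note that $f\lesssim g$ implies $f^p\lesssim_pg^p$, and that $p\beta\lesssim_p1$.

Put $\kappa=1/\ln\beta$ and

$$Z_i=\{x\in C_i: U(x)<u_i+\eta\},\qquad Z_A=\bigcup_{i\in A}Z_i,\qquad Z=Z_I.$$

Given $\eta$, choose $\delta<\min\{\eta,r/5\}$ as in Definition 1.1, and so small that $|U(x)-U(y)|\le\eta$ for $d(x,y)<\delta$. Take the sets $V(x)$ of $H_2$ for this $\delta$. We let $\eta\to0$ so slowly that

$$\eta\ge\kappa,\qquad q_0\,m(Z_i)\ge\kappa,\qquad q_0\,m(V(x))\ge\kappa\qquad\text{for all }i\text{ and }x.$$

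Let $W$ be $Z_i$ or $V(y)$, and write $U(W)$ for $u_i$ or $U(y)$, respectively. Then $\pi(W)=e^{-\beta U(W)+o(\beta)}$. If $x$ is adjacent to all points of $W$, then

$$P(x,\cdot)\gtrsim e^{-\beta(U(W)-U(x))^+}\,\pi(\,\cdot\mid W).\tag{6}$$

This applies to steps from $V(z)$ to $V(y)$ when $z\sim y$. For $z\in C_i$ it applies to steps from $V(z)\cup\{z\}$ to $Z_i$, and from $Z_i$ to $V(z)$. In particular, the chain can stay in any of these sets for a bounded number of steps with probability $\gtrsim1$.

A proposal from $x\in C_i$ into $Z_i$ is always accepted if $x\notin Z_i$. If $x\in Z_i$, both acceptance and rejection leave the chain in $Z_i$. Therefore

$$K(x,Z)\ge\kappa,\quad R(x,X)\ge\kappa e^{-\beta\eta}\quad\text{for all }x,\qquad R(x,X)\ge\kappa\quad\text{for }x\notin Z.\tag{7}$$

The part of $P^t(x,\cdot)$ on which some proposal has been accepted has a density $k_t(x,y)$ with respect to $m$, and

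$$k_t(x,y)\le q_1\min\Big\{\frac1{R(y,X)},\ \frac{e^{-\beta(U(y)-U(x))}}{R(x,X)}\Big\}\lesssim e^{-\beta(U(y)-U(x))^+}.\tag{8}$$

For the first term, sum over the time of the last accepted proposal. For the second, sum over the time of the first one and use $R(x,\cdot)\le q_1e^{\beta U(x)}\pi$ and $\pi P=\pi$. It follows that $K(x,\{U\ge u\})\lesssim e^{-\beta(u-U(x))^+}$.

These bounds cannot simply be iterated, since their errors would accumulate. The next lemma avoids this.

**Lemma 2.1** *a) For all $x$ and $n$,*

$$\mathbf E_x\,e^{p\beta U(X_n)}\lesssim_p(n+2)^{2M}e^{p\beta U(x)}.$$

*b) Let $\sigma$ be a random time with $\mathbf P_x(\sigma\ge n)\le e^{1-\vartheta n}$ for all $n$, where $1\ge\vartheta\gtrsim_p1$. Then*

$$\mathbf E_x\sum_{n\le\sigma}e^{p\beta U(X_n)}\lesssim_pe^{p\beta U(x)}.$$

**Proof:** Let $w(u)=\int_{\{U>u\}}e^{-\beta(U-u)}dm$. Its integral over $\mathbb R$ is $1/\beta$. Hence the complement of $\mathcal G=\{u: q_1w(u)\le\kappa^3\}$ has Lebesgue measure at most $q_1/(\beta\kappa^3)=o(1)$. Define

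$$\varphi(u)=(1-\eta)\,\mathrm{Leb}(\mathcal G\cap[0,u]),\qquad\Psi=e^{p\beta\varphi(U)}.$$

Then $\varphi(u)=u+o(1)$ on $[0,\bar U]$, so it suffices to prove a) with $\Psi$ in place of $e^{p\beta U}$.

Let $x\notin Z$. For $u\in\mathcal G$ with $u>U(x)$, formulas (2), (7) and (8) give $Q(x,\{U>u\})\le\kappa^{2p}e^{-p\beta(u-U(x))}$. Since $\varphi'=0$ almost everywhere outside $\mathcal G$,

$$\mathbf E_x\Big(\frac{\Psi(X_1)}{\Psi(x)}-1\Big)^+\le\kappa^{2p}\int_0^\infty p\beta\,e^{-\eta p\beta v}\,dv=\frac{\kappa^{2p}}\eta\le\kappa^p.$$

On the other hand $Q(x,Z)\ge\kappa^p$. Consequently

$$\mathbf E_x[\Psi(X_1);\,X_1\notin Z]\le\Psi(x)\qquad(x\notin Z).\tag{9}$$

For arbitrary $x$ the same computation gives $\mathbf E_x\Psi(X_1)\le\Lambda\Psi(x)$ with $\Lambda=1+e^{p\beta\eta}$.

Now decompose $X_0,\dots,X_n$. Let $s_1$ be the first time in $Z$, say in $Z_i$, and let $t_1\le n$ be the last time in this $Z_i$. Let $s_2$ be the first time in $Z$ after $t_1$, and continue in the same way. There are at most $M$ blocks $[s_j,t_j]$, and at most $(n+2)^{2M}$ choices for their end points. Across a block $\Psi$ grows by at most $e^{p\beta\eta}$.

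The remaining intervals, at most $M+1$ of them, have no interior visit to $Z$. Fix their end points. Across such an interval, the ratio of the values of $\Psi$, times the indicator that there is no interior visit, has conditional expectation at most $\Lambda^2$. Indeed, (9) applies to all steps except the first and the last. Thus

$$\mathbf E_x\Psi(X_n)\le(n+2)^{2M}e^{Mp\beta\eta}\Lambda^{2M+2}\,\Psi(x),$$

which proves a). For b), use a) for $n\le p\beta\bar U/\vartheta$, and bound each later term by $e^{p\beta\bar U+1-\vartheta n}$. $\square$

### 2.2 Asymptotics of the Metropolis kernel

Put $\Gamma_t(W,W')=\int_W\pi(dx)P^t(x,W')$. This is symmetric in $W$ and $W'$. In this section $C$ denotes an arbitrary fixed constant. We first show that the effect of a bounded number of long rounds can be obtained within one.

**Lemma 2.2** *Let $L\to\infty$. For $t\le CL$ and all Borel sets $W,W'$,*

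$$\Gamma_t(W,W')\lesssim\max_{0\le s<L}\Gamma_s(W,W')+e^{-\beta^2}.$$

**Proof:** Put $\lambda=\kappa e^{-\beta\eta}$. We distinguish two cases.

*Case 1: $\lambda L\le2\beta^2$.* Then $t+2\lesssim1$. Let $t_1\le t$ be the last time at which $Y$ is in the cell of $Y_0$. Let $t_2$ be the last time in the cell of $Y_{t_1+1}$, and so on. This gives at most $M$ blocks, separated by single steps, and each block begins and ends in one cell. By (8), the restriction of any $P^s(x,dy)$ to pairs in the same cell is $\lesssim(\mathrm{Id}+P)(x,dy)$. Summing over the times $t_j$ yields

$$P^t\lesssim(t+2)^M(\mathrm{Id}+P)^{2M}.$$

The claim follows, since $2M<L$.

*Case 2: $\lambda L>2\beta^2$.* On $C_i\times C_i$ we have $\pi(dx)P(x,dy)\ge q_0e^{\beta u_i}\pi(dx)\pi(dy)$. Hence for $g\in L^2(\pi)$,

$$\langle g,(\mathrm{Id}\pm P)g\rangle=\frac12\iint(g(x)\pm g(y))^2\,\pi(dx)P(x,dy)\ge\sum_iq_0e^{\beta u_i}\Big[\pi(C_i)\int_{C_i}g^2d\pi\pm\Big(\int_{C_i}g\,d\pi\Big)^2\Big].$$

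Here $q_0e^{\beta u_i}\pi(C_i)\ge\lambda$. So $\mathrm{Id}+P\ge\lambda$, and $\mathrm{Id}-P\ge\lambda$ on a subspace of codimension at most $M$. Apart from at most $M$ eigenvalues in $(1-\lambda,1]$, the spectrum of $P$ therefore lies in $[-1+\lambda,1-\lambda]$. It follows that

$$|\Gamma_t(W,W')-G(t)|\le e^{-\lambda t},\qquad G(t)=\sum_{l=1}^Mc_l\zeta_l^{\,t},\qquad\zeta_l\in[0,1].$$

Let $k=\lfloor L/2M\rfloor$. Along progressions of step $k$, the function $G$ satisfies the linear recurrence with characteristic polynomial $\prod_l(\xi-\zeta_l^k)$. Hence

$$|G(t)|\le2^M\max_{1\le j\le M}|G(t-jk)|\qquad(t\ge L).$$

For $L\le t\le CL$, a bounded number of applications gives $|G(t)|\le\mathrm{const}\cdot\max_{L/2\le s<L}|G(s)|$. At all these times the remainder is at most $e^{-\lambda L/2}\le e^{-\beta^2}$. $\square$

Next we select the cells at whose bottom a processor can wait for a whole round.

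**Lemma 2.3** *Along a subsequence there are a set $T\subset I$ and a map $\alpha:I\to T$, equal to the identity on $T$, such that $u_{\alpha(i)}\le u_i$ and*

$$P^t(x,Z_a)\gtrsim1\qquad\text{for }a\in T,\ x\in Z_a,\ 0\le t\le CL,\tag{10}$$

$$P^t(x,Z_{\alpha(i)})\gtrsim1\qquad\text{for }z\in C_i,\ x\in V(z)\cup\{z\},\ L\le t\le CL.\tag{11}$$

**Proof:** For constant $L$, take $T=I$ and use (6).

Let $L\to\infty$. Choose $\psi(i)$ to maximize $j\mapsto\Gamma_L(Z_i,Z_j)$, and pass to a subsequence on which the map $\psi$ is fixed. By (7),

$$\pi(Z_{\psi(i)})\ge\Gamma_L(Z_i,Z_{\psi(i)})\ge\kappa\,\pi(Z_i)/M.\tag{12}$$

Hence $u_{\psi(i)}\le u_i$. Let $T$ be the set of periodic points of $\psi$, and put $\alpha(i)=\psi^M(i)$ for $i\notin T$.

For $a\in T$ we have $u_{\psi(a)}=u_a$. The Cauchy–Schwarz inequality gives

$$\Gamma_{2L}(Z_a,Z_a)=\|K1_{Z_a}\|^2\ge\Gamma_L(Z_a,Z_{\psi(a)})^2/\pi(Z_{\psi(a)})\gtrsim\pi(Z_a).$$

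By the spectral theorem, $\Gamma_t(Z_a,Z_a)/\pi(Z_a)=\mathbf E\,\xi^t$ for a random variable $\xi\in[-1,1]$. For a fixed integer $n$ and even $t\le2nL$, we get $\mathbf E\,\xi^t\ge(\mathbf E\,\xi^{2L})^n\gtrsim1$. Prefixing one or two steps of the form (6) proves (10).

By (12) and (6), $\Gamma_t(Z_i,Z_{\alpha(i)})\gtrsim\pi(Z_i)$ for some $t\le M(L+1)$. By Lemma 2.2 the same holds for some $t<L$. Prefix one step (6) and append a waiting period (10) to obtain (11). $\square$

**Lemma 2.4** *Let $L\to\infty$ and $t\le CL$.*

*a) If $a\in T$, $x\in Z_a$, and $W$ is one of the sets $Z_j$ or $V(y)$, then $\Gamma_t(Z_a,W)\lesssim e^{-\beta u_a}K(x,W)$.*

*b) If $z\in C_i$, $y\sim z$, $a=\alpha(i)$ and $x\in Z_a$, then $e^{-\beta u_a}K(x,V(y))\gtrsim e^{-\beta\max\{U(z),U(y)\}}$.*

*c) For all $i,j\in I$,*

$$\mathbf P_\pi(Y_s\in C_i,\ Y_{s'}\in C_j\text{ for some }s\le s'\le t)\lesssim\Gamma_{t+2L}(Z_{\alpha(i)},Z_{\alpha(j)}).$$

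**Proof:** a) For $s<L$, wait $L-s-1$ steps by (10) and then apply (6). This gives $e^{-\beta u_a}K(x,W)\gtrsim\Gamma_s(Z_a,W)$. Now use Lemma 2.2. Its error term is negligible, because connectedness and (6) give $\Gamma_s(Z_a,W)\ge e^{-O(\beta)}$ for some $s\le2M+1$.

b) Step from $V(y)$ to $V(z)$ and use (11). This gives $\Gamma_{L+1}(V(y),Z_a)\gtrsim e^{-\beta\max\{U(z),U(y)\}}$. Apply symmetry and a).

c) Stop at the first time at which both visits have occurred, and apply (11). The left side is

$$\lesssim\mathbf P_\pi(Y\text{ visits }C_i\text{ by time }t+L,\ Y_{t+L}\in Z_{\alpha(j)}).$$

By reversibility this equals $\mathbf P_\pi(Y_0\in Z_{\alpha(j)},\ Y\text{ visits }C_i\text{ by time }t+L)$. Stop at the first visit to $C_i$ and apply (11) again. $\square$

### 2.3 Asymptotics of $Q$ across a cut

Split $T$ into two nonempty sets $A$ and $B$. Let $S$ be the union of the cells $C_i$ with $\alpha(i)\in A$. Then $Z_A\subset S$ and $Z_B\cap S=\emptyset$. We compare the outward rate

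$$F(A)=\max_{a\in A}\ e^{-p\beta u_a}\inf_{x\in Z_a}\mathbf P_x(X_n\in Z_B\text{ for some }n\le3)$$

with the inward rate

$$J(A)=\sup_{x\notin S}\ e^{-p\beta U(x)}Q(x,S).$$

**Lemma 2.5** *a) Let $z\in C_i$, $y\sim z$, $a=\alpha(i)$ and $x\in Z_a$. With $n=1$ if $L\to\infty$ and $n=2$ if $L$ is constant,*

$$e^{-p\beta u_a}Q^n(x,V(y))\gtrsim_pe^{-p\beta\max\{U(z),U(y)\}}.$$

*b) If $z\in S$, $y\notin S$ and $z\sim y$, then $F(A)\gtrsim_pe^{-p\beta\max\{U(z),U(y)\}}$. In particular $F(A)>0$.*

**Proof:** For $L\to\infty$, part a) follows from Lemma 2.4 b) and (2). For constant $L$, let all processors move to $V(z)$ in the first round and to $V(y)$ in the second, and use (6). For b), add one round and use (11). $\square$

**Lemma 2.6** *Let $L$ be constant.*

*a) For all $x$ and $W$,*

$$e^{-p\beta U(x)}Q(x,W)\lesssim_p\sup\{e^{-\beta h(\gamma)}:\gamma\text{ is an }L\text{-path from }x\text{ to }W\}.$$

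*b) For every $L$-path $\gamma$ from $S$ to $X\setminus S$, we have $F(A)\gtrsim_pe^{-\beta h(\gamma)-p\beta\omega}$.*

**Proof:** a) The law of $(Y_0,\dots,Y_L)$ is bounded by $e^{-\beta s(\gamma)}$ times a measure of mass at most $2^L$ on $L$-paths. Now use (3) and (8).

b) Write $\gamma=(z_0,\dots,z_L)$ and $\ell=\max\{U(z_0),U(z_L)\}$. Let $u$ be the supremum of $U$ on $V(z_L)\cup\{z_0,z_L\}$. Then $u\in U(X)$ and $\ell\le u\le\ell+\eta$. Let $z_j\to z_{j+1}$ be the first step that leaves $S\cap\{U\le u+\eta\}$. If $U(z_{j+1})\le u+\eta$, the claim follows from Lemma 2.5 b) and (1).

Otherwise Definition 1.1 provides $z'\sim z_j$ with $u\le U\le u+\omega+2\eta$ on $V(z')$. Let $z_j\in C_a$, and recall that $T=I$ in this case. Starting in $Z_a$, use three rounds.

1. All processors move to $V(z_j)$.
2. One processor follows $V(z_{j+1}),\dots,V(z_L)$ and stays in $V(z_L)$. The others move to $V(z')$ and stay there. The first processor is selected, as in (4).
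3. All processors move from $V(z_L)$ to $Z_B$.

By (2), (4) and (6), $F(A)\gtrsim_pe^{-\beta\Sigma}$, where

$$\Sigma=pU(z_j)+s(z_j,\dots,z_L)+(p-1)(\ell+\omega-U(z_j)).$$

Since $U(z_j)\le U(z_0)+s(z_0,\dots,z_j)$, we have $\Sigma\le h(\gamma)+p\omega$. $\square$

**Proposition 2.7** *(Reverse cut formula) For every such splitting, $J(A)\lesssim_pe^{p\beta\omega}F(A)$.*

**Proof:** For constant $L$, combine the two parts of Lemma 2.6 with (1). Now let $L\to\infty$.

*Step 1: the inward rate.* Let $x\in C_i$ with $b=\alpha(i)\in B$, and let $C_j$ be a cell with $a=\alpha(j)\in A$. It suffices to estimate $e^{-p\beta U(x)}Q(x,C_j)$. Put

$$\ell=\max\{u_a,u_b\}\le\max\{u_j,U(x)\},\qquad G=\Gamma_{4L}(Z_a,Z_b).$$

By (3) and (8),

$$e^{-p\beta U(x)}Q(x,C_j)\lesssim_pe^{-\beta U(x)}K(x,C_j)\,e^{-(p-1)\beta\ell}.$$

For $v\in Z_i$ and $y\sim x$, the route $v\to V(x)\to V(y)\to y$ shows that

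$$P^3(v,dy)\gtrsim e^{-\beta(U(x)-u_i)}R(x,dy).$$

Since $x\notin C_j$, decomposing at the first accepted proposal gives

$$K(x,C_j)\le\frac1{R(x,X)}\int R(x,dy)\,\mathbf P_y(Y\text{ visits }C_j\text{ before time }L).$$

These two inequalities, (7) and Lemma 2.4 c) yield

$$e^{-\beta U(x)}K(x,C_j)\lesssim\mathbf P_\pi(Y_0\in Z_i,\ Y\text{ visits }C_j\text{ by time }2L)\lesssim G.$$

It therefore remains to prove

$$F(A)\gtrsim_pG\,e^{-(p-1)\beta(\ell+\omega)}.\tag{13}$$

*Step 2: the outward rate.* Let $u$ be the supremum of $U$ on $Z_a\cup Z_b$. Then $u\in U(X)$ and $\ell\le u\le\ell+\eta$. Suppose first that some edge from $S$ to $X\setminus S$ lies in $\{U\le u+\eta\}$. Then Lemma 2.5 b) gives $F(A)\gtrsim_pe^{-p\beta\ell}$. This implies (13), since $G\le\min\{\pi(Z_a),\pi(Z_b)\}\le e^{-\beta\ell}$.

Suppose there is no such edge. Then every trajectory from $Z_a$ to $Z_b$ first leaves $S\cap\{U\le u+\eta\}$ by a step $z\to y$ with

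$$z\in S,\qquad z\sim y,\qquad U(z)\le u+\eta<U(y).$$

Among the cells that contain such a point $z$ there is one, $C_k$, with

$$\mathbf P_\pi(Y\text{ visits }C_k\text{ by time }4L,\ Y_{4L}\in Z_b)\ge G/M.$$

Put $a'=\alpha(k)\in A$. Fix such a point $z\in C_k$, and take $z'$ from Definition 1.1. For every $x'\in Z_{a'}$, parts c) and a) of Lemma 2.4 give

$$e^{-\beta u_{a'}}K(x',Z_b)\gtrsim\Gamma_{6L}(Z_{a'},Z_b)\gtrsim G,$$

and part b) gives

$$e^{-\beta u_{a'}}K(x',V(z'))\gtrsim e^{-\beta(\ell+\omega)}.$$

We have $U\le u$ on $Z_b$ and $U\ge u$ on $V(z')$. So (4) proves (13). $\square$

### 2.4 Convergence for Best-Wins

Let $\tau_T=\min\{n\ge1: X_n\in Z_T\}$. By (11) and (2), $Q(x,Z_T)\gtrsim_p1$ for all $x$. Hence Lemma 2.1 b) gives

$$\mathbf E_x\sum_{n<\tau_T}e^{p\beta U(X_n)}\lesssim_pe^{p\beta U(x)}.\tag{14}$$

**Lemma 2.8** *Let the initial law be arbitrary and let $\tau$ be a bounded stopping time. Put*

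$$f_a=e^{p\beta u_a}\,\mathbf E\,\#\{n<\tau: X_n\in Z_a\}.$$

*Then for every splitting $T=A\cup B$, uniformly in $\tau$ and in the initial law,*

$$\min_Af\ \lesssim_p\ e^{p\beta\omega}\max_Bf+1/F(A).$$

**Proof:** A passage from $A$ to $B$ is a piece of trajectory from $Z_A$ to $Z_B$ with no intermediate visit to $Z_T$. Let $N_{AB}$ count such passages that start before $\tau$, and define $N_{BA}$ in the same way. The two kinds alternate, so $N_{AB}\le N_{BA}+1$.

If $X_n\in Z_A$ and $Z_B$ is visited within three rounds, then a passage starts at time $n$, $n+1$ or $n+2$. By the Markov property,

$$F(A)\min_Af\le3\,\mathbf EN_{AB}+2.$$

Every passage from $B$ to $A$ contains a step from $X\setminus S$ into $S$. At $x\notin S$ such a step has probability at most $J(A)e^{p\beta U(x)}$. Apply (14) to the excursion that follows each visit to $Z_B$ before $\tau$. This gives

$$\mathbf EN_{BA}\lesssim_pJ(A)\max_Bf.$$

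Now use Proposition 2.7. $\square$

**Proof of Theorem 1.3:** Start from $\mu$ and take $\tau=N$. Divide by $N$ and let $N\to\infty$. For $f_a=e^{p\beta u_a}\mu(Z_a)$ we obtain $\min_Af\lesssim_pe^{p\beta\omega}\max_Bf$.

Order $T$ by decreasing $f_a$, and let $A$ run through the proper initial segments. This shows that $\max f\lesssim_pe^{Mp\beta\omega}\min f$. Some $a\in T$ has $u_a=0$, since $u_{\alpha(i)}\le u_i$. Hence $\min f\le1$. Also $\max f\ge\mu(Z_T)/M\gtrsim_p1$. Thus

$$e^{-Mp\beta\omega}\lesssim_pe^{p\beta u_a}\mu(Z_a)\lesssim_pe^{Mp\beta\omega}\qquad(a\in T).\tag{15}$$

Decompose the stationary chain at its last visit to $Z_T$. By (14) and (15),

$$\int e^{p\beta U}d\mu=\int_{Z_T}\mu(dx)\,\mathbf E_x\sum_{n<\tau_T}e^{p\beta U(X_n)}\lesssim_pe^{Mp\beta\omega}.$$

Finally, stationarity, (15) and Lemma 2.5 a) with $z=y$ give $\mu(V(y))\gtrsim_pe^{-p\beta(U(y)+M\omega)}$. For large $\beta$ we have $V(y)\subset B(y,\varepsilon)$. $\square$

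### 2.5 Failure in the presence of overshoot

The following variant of the examples in [M98] shows that $H_1$ and $H_2$ alone do not suffice.

**Example 2.9** Take a lazy nearest-neighbor walk on $\{1,\dots,6\}$ with energies $(2,0,5,2,5,1)$. Let $L=2$ and fix $p\ge2$.

To leave state 6, all processors must climb by 4, so $Q(6,X\setminus\{6\})\lesssim e^{-4p\beta}$. Both $Q(4,6)$ and $Q(4,X\setminus\{4\})$ are of order $e^{-3\beta}$. Sending one processor from 2 to 4 and the others to 1 gives $Q(2,4)\gtrsim e^{-(2p+3)\beta}$. The stationarity equations at 6 and 4 now yield

$$\mu(6)e^{-4p\beta}\gtrsim\mu(4)e^{-3\beta}\gtrsim\mu(2)e^{-(2p+3)\beta}.$$

Hence $\mu(X_{\min})=\mu(2)\lesssim e^{-(2p-3)\beta}\to0$. The dummy variable of Example 1.2 c) restores convergence.

## 3 Convergence of the inhomogeneous algorithm

From now on $\omega=0$. We keep the conventions of Section 2.1.

### 3.1 Estimates for one stage via renewals

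Let $a\in T$ and $\nu_a=\pi(\,\cdot\mid Z_a)^*$. By (10), (6) and (5), there is $\vartheta\gtrsim_p1$ such that $Q(x,\cdot)\ge\vartheta\nu_a$ for all $x\in Z_a$. We may therefore construct the chain so that after each visit to $Z_a$, with probability $\vartheta$, the next state is drawn from $\nu_a$ independently of the past. We call this a *renewal of type $a$*.

Since $\mu=\mu Q\ge\vartheta\mu(Z_a)\nu_a$, formula (15) gives $\nu_aQ^n\lesssim_pe^{p\beta u_a}\mu$ for all $n$. By Theorem 1.3,

$$\mathbf E_{\nu_a}e^{p\beta U(X_n)}\lesssim_pe^{p\beta u_a}\qquad\text{for all }n.\tag{16}$$

Let $\sigma$ be the time of the first renewal. From any point, a renewal occurs within two rounds with probability $\gtrsim_p1$. So Lemma 2.1 b) applies to $\sigma$.

**Lemma 3.1** *Uniformly in $x$ and $n$, we have $\mathbf E_x\,e^{p\beta U(X_n)}\lesssim_pe^{p\beta U(x)}$.*

**Proof:** On $\{n<\sigma\}$ use Lemma 2.1 b). By (16), the contribution of $\{\sigma\le n\}$ is $\lesssim_p\mathbf E_x\,e^{p\beta U(X_\sigma)}$, and Lemma 2.1 b) applies again. $\square$

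**Lemma 3.2** *Let $D=pH$. If $p$ and $L$ are constant, one may take $D=H_{p,L}$ instead. For fixed $\varepsilon>0$, uniformly in $x$ and in $n\ge e^{\beta(D+p\varepsilon)}$,*

$$\mathbf E_x\,e^{p\beta U(X_n)}\lesssim_p1.$$

**Proof:** Let $T_0=\{a\in T: u_a=0\}$, and let $\tau_0\ge0$ be the hitting time of $Z_{T_0}$. Consider a splitting with $a\in A$ and $T_0\subset B$. Then $Z_a\subset S$ and $X_{\min}\cap S=\emptyset$. We claim that

$$F(A)\gtrsim_pe^{-\beta(pu_a+D)}.\tag{17}$$

Indeed, some path from $Z_a$ to $X_{\min}$ stays below $u_a+H+2\eta$. One of its edges leaves $S$, and Lemma 2.5 b) gives (17) with $D=pH$. For constant $p$ and $L$, take instead a sequence of $L$-paths of heights at most $pu_a+H_{p,L}+o(1)$. One of them leads from $S$ to $X\setminus S$, and Lemma 2.6 b) applies.

Use Lemma 2.8 with $\tau=\min\{\tau_0,N\}$. Then $f=0$ on $T_0$. Order $T$ by decreasing $f$, with $T_0$ last. For $a\notin T_0$, apply the lemma to each initial segment that contains $a$ and avoids $T_0$. By (17), $f_a\lesssim_pe^{\beta(pu_a+D)}$.

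So the expected number of visits to $Z_T$ before $\tau$ is $\lesssim_pe^{\beta D}$. Since $\sup_y\mathbf E_y\tau_T\lesssim_p1$, letting $N\to\infty$ gives $\sup_x\mathbf E_x\tau_0\lesssim_pe^{\beta D}$.

As $\vartheta\gtrsim_p1$, the same bound holds for the time $\sigma_0$ of the first renewal with type in $T_0$. Apply Markov's inequality on successive intervals of twice this maximal mean length. At least $e^{p\beta\varepsilon/2}$ such intervals fit into $[0,n]$, so $\mathbf P_x(\sigma_0>n)\le e^{-p\beta\bar U}$ for large $\beta$. On $\{\sigma_0\le n\}$ use (16). $\square$

### 3.2 Necessary condition for convergence

**Proof of Theorem 1.4:** Here $p$ and $L$ are constant, so $\lesssim$ and $\lesssim_p$ agree. Write $E=E_{p,L}$. Choose $c<c'<H_{p,L}$ and a point $x_0$ with

$$E(x_0)>\Theta:=pU(x_0)+c'.$$

Let $S$ be the union of the cells that contain a point $y$ with $pU(y)\le\Theta<E(y)$.

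Two points of one cell that both satisfy $pU\le\Theta$ are joined by an $L$-path of height at most $\Theta$. Hence $E>\Theta$ on all of $S\cap\{pU\le\Theta\}$. By (1), an $L$-path of height at most $\Theta$ that starts in $S$ must end in $S$. Lemma 2.6 a) therefore gives

$$Q(y,X\setminus S)\lesssim e^{p\beta U(y)-\beta\Theta}\qquad(y\in S).\tag{18}$$

Moreover $\inf_SU>0$. Indeed, if $u_j=0$, then every $y\in C_j$ is adjacent to a global minimum, and so $E(y)\le pU(y)$.

Let $x_0\in C_i$. Choose $\varepsilon>0$ such that $p\varepsilon<c'-c$ and no $u_j$ lies in $(u_i,u_i+2\varepsilon]$. Put $S'=S\cap\{U\le u_i+\varepsilon\}$. The stage with $\beta=k$ has $N_k=(e^c-1)e^{ck}+O(1)$ rounds. Suppose that it starts in $S'$. Then the following bounds hold.

- By (18) and Lemma 3.1, the chain leaves $S$ during the stage with probability $\lesssim e^{-\beta(c'-c-p\varepsilon)}$.
- Since $c>0$, the stage contains no renewal with probability $\lesssim e^{-\beta}$.
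- By Lemma 2.1 b), the first renewal has a type $a$ with $u_a>u_i$ with probability $\lesssim e^{-p\beta\varepsilon}$.
- By (16), after a renewal with $u_a\le u_i$ the stage ends above the level $u_i+\varepsilon$ with probability $\lesssim e^{-p\beta\varepsilon}$.

So there are $\varepsilon'>0$ and $k_0$ such that each stage $k\ge k_0$ that starts in $S'$ stays in $S$ and ends in $S'$ with probability at least $1-e^{-\varepsilon'k}$. The set $S'$ contains a nonempty open set. If $k_0$ is large, stage $k_0$ therefore starts in $S'$ with positive probability. Hence, with positive probability, the chain remains in $S$ from then on. $\square$

### 3.3 Sufficient conditions for convergence

**Proof of Theorem 1.5:** We first prove b). Let $\xi_k$ be the state at the end of stage $k$, and let $n$ belong to stage $k+1$. Lemmas 3.2 and 3.1, together with Jensen's inequality, give

$$\mathbf E\,e^{b_kU(\xi_k)}\le e^{o(b_k)},\qquad\mathbf E\big[e^{b_kU(X_n)}\mid\xi_k\big]\le e^{o(b_k)}e^{b_kU(\xi_k)}.$$

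Thus $\mathbf E\,e^{b_kU(X_n)}\le e^{o(b_k)}$, and Markov's inequality proves b).

For a), take the stages $\beta_k=k$ and use Lemma 3.2 with $D=H_{p,L}$. The same argument applies with $b_k=pk=(p/c)\ln n+O(1)$. $\square$

It remains to locate the critical constant.

**Lemma 3.3** *We have $H\le H_{p,L+1}\le H_{p,L}\le H_{p,1}=pH$.*

**Proof:** A 1-path has height $p\max\{U(z_0),U(z_1)\}$, and repeating a point does not change the height of a path. This proves everything except the first inequality.

For that inequality we may assume $H>0$. Let $0<\varepsilon<H$, write $E=E_{1,1}$, and choose $x$ with $E(x)-U(x)>H-\varepsilon$. Any sequence of $L$-paths from $x$ to $X_{\min}$ has a first point $z$ with $U(z)\ge E(x)$. Let $\gamma$ be the $L$-path on which $z$ is reached, and let $x'$ be its starting point.

The points $x$ and $x'$ are joined below the level $E(x)$, so $E(x')\ge E(x)$. Hence $U(x')\ge E(x)-H>U(x)-\varepsilon$, and

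$$h(\gamma)\ge U(z)+(p-1)U(x')\ge pU(x)+H-p\varepsilon.$$

Now let $\varepsilon\to0$. $\square$

For a double well on an interval, as in Example 1.2 a), we have $H_{p,L}=H$ for all large $L$, because a single $L$-path can climb the barrier and descend to the global minimum. In that case Best-Wins has the critical cooling constant of one processor, and Theorem 1.5 a) multiplies the error exponent by $p$.
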